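# Limits of Adaptation and Retention under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid gate can learn where to apply a fine-tuning (FT) correction without seeing pre-training (PT) data. We determine how close this training can come to the minimum mean-square error (MMSE). We study population gradient flow with weight decay, started in the unit ball, with the correction and the bias held fixed. The PT population is a centered isotropic Gaussian, the FT population is a Gaussian with any fixed nonsingular covariance, and their separation tends to infinity. For every such model, we find the exact exponential rate of the loss after optimally tuned training converges. This rate is always at least $4/9$ of the MMSE rate. When forgetting is measured throughout training, the flow still achieves $1/4$ of the MMSE rate. A two-dimensional example shows that neither constant can be improved by any choice of bias, weight decay, or stopping time. A gate of the same form, built without PT samples, attains the full rate, so both gaps are caused by the training dynamics.

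## 1 Introduction

An input-dependent gate offers a simple way to limit forgetting. It applies a correction to inputs from the new task and leaves other inputs unchanged. Zindari et al. (2026) start such a gate in a nearly closed state and train it on FT data alone. Anonymous (2026) give a guarantee for this approach in a Gaussian model with a fixed correction and bias. Under sufficient separation, gradient flow (GF) reaches an exponentially small FT loss, and the PT loss is exponentially small at all times.

The exponent in that guarantee is much smaller than the exponent of the MMSE predictor. The difference could come from the analysis, the form of the gate, the missing PT data, or the training procedure. How much of it can a better analysis remove? Does it cost more to protect the pre-trained behavior during training than only at the end?

We answer both questions for fixed nonsingular covariances, as the separation grows. Our benchmark is the MMSE for an isotropic PT population, which has the smallest exponent allowed by their covariance bound. An explicit gate attains this exponent without PT samples (Proposition 1). Training can fall short for two reasons.

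First, weight decay must be very weak for the closed gate to open. The same weak penalty then lets the weights grow too far. This gives a lower bound on the loss at convergence for every FT covariance (Theorem 1). Second, a noisy feature can lead the weights along a detour, which ends at twice the norm needed to open the gate. In our example the FT loss cannot be small enough until the detour is complete, so early stopping does not help (Theorem 2).

We then prove matching guarantees (Theorem 3). On the exponential scale, the best bound valid for all FT covariances is exactly $\mathcal L_{\rm MMSE}^{4/9}$ at the end of training. It is exactly $\mathcal L_{\rm MMSE}^{1/4}$ when forgetting is counted along the whole path (Corollary 1).

## 2 Background and Preliminaries

Fix a unit vector $u\in\mathbb R^d$, a covariance $\Sigma\succ0$, a number $R>0$, and a correction matrix $M\ne0$. The populations are
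$$p_{\rm ft}=\mathcal N(\rho u,\Sigma),\qquad p_{\rm pt}=\mathcal N(0,RI),$$
and the separation $\rho$ tends to infinity. Write $q(x)=\|Mx\|^2$ and $\sigma(s)=1/(1+e^{-s})$. For a bias parameter $B>0$, the gate has score $s=w^\top x-B$ and applies the correction $\sigma(s)Mx$. Its losses are
$$\mathcal L_{\rm ft}(w)=\tfrac12\mathbb E_{\rm ft}\big[(1-\sigma(s))^2q(x)\big],\qquad \mathcal L_{\rm pt}(w)=\tfrac12\mathbb E_{\rm pt}\big[\sigma(s)^2q(x)\big],$$
and $\mathcal L=\mathcal L_{\rm ft}+\mathcal L_{\rm pt}$. The smallest total loss of any measurable correction is (Zindari et al., 2026; Anonymous, 2026, Lemma 2)
$$\mathcal L_{\rm MMSE}=\frac12\int\frac{p_{\rm ft}\,p_{\rm pt}}{p_{\rm ft}+p_{\rm pt}}\,q\,dx.\tag{1}$$

Let $\mathbb E_q[f]=\mathbb E_{\rm ft}[qf]/\mathbb E_{\rm ft}[q]$, and let $\mathbb P_q$ be the corresponding probability law. Training follows
$$\dot w=-\nabla L(w)-\lambda w,\qquad L(w)=\mathbb E_q\big[(1-\sigma(s))^2\big],\qquad \|w(0)\|\le1.\tag{2}$$
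This is the flow of Anonymous (2026), with the objective divided by $\mathbb E_{\rm ft}[q]$. The division only rescales time and $\lambda$. For large $\rho$, the unit ball contains every initialization allowed by their Theorem 3.

With $\Lambda=\max\{\|\Sigma\|_{\rm op},R\}$, that theorem permits $B\le\rho^2/(360\Lambda)$. Up to polynomial factors, its best bounds are
$$\exp\Big(-\frac{19\rho^2}{7200\Lambda}\Big)\ \text{ for the eventual FT loss},\qquad \exp\Big(-\frac{39\rho^2}{7200\Lambda}\Big)\ \text{ for the PT loss at all times}.\tag{3}$$

## 3 Fundamental limits at convergence

For a unit vector $n$, let $r(n)=\sqrt{n^\top\Sigma n/R}$ be the ratio of the FT and PT standard deviations along $n$. Define
$$E_\star=\frac1{2R}\max_{\|n\|=1}\left(\frac{n^\top u}{1+r(n)}\right)^2,\qquad E_\infty=\frac1{2R}\max_{\|n\|=1}\left(\frac{n^\top u}{1+r(n)+\frac12(1-r(n))_+^2}\right)^2.\tag{4}$$
The ratio of the two denominators lies between $1$ and $3/2$, so
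$$\tfrac49E_\star\le E_\infty\le E_\star.\tag{5}$$

The first exponent is classical in Gaussian discrimination (Chernoff, 1952; Anderson & Bahadur, 1962). We record that the weight $q$ does not change it.

**Proposition 1 (MMSE exponent).** *We have $\mathcal L_{\rm MMSE}=e^{-(E_\star+o(1))\rho^2}$. A sigmoid gate whose parameters depend only on $\rho,u,\Sigma,R$ has total loss at most $e^{-(E_\star-o(1))\rho^2}$. This upper bound holds for every centered Gaussian PT population with covariance at most $RI$.*

The proof is in Appendix A.1. Thus neither the linear score nor the absence of PT samples reduces the exponent. The next result shows that training can reduce it.

**Theorem 1 (Lower bound at convergence).** *Fix $\varepsilon>0$. For all sufficiently large $\rho$, every flow (2) with $B>0$ and $\lambda>0$ satisfies*
$$\liminf_{t\to\infty}\mathcal L(w(t))\ge e^{-(E_\infty+\varepsilon)\rho^2}.$$

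The proof is in Appendix A.2, and Theorem 3 shows that $E_\infty$ is attained. For intuition, the initial learning signal is about $e^{-B}$, so the gate opens only if $\lambda$ is at most of this order. Training then continues until the FT loss is also at most about $e^{-B}$. For a concentrated FT population, this requires $\rho u^\top w\ge3B/2$. The decision boundary can then lie only two thirds of the way to the FT mean, and the PT exponent is quadratic in this distance.

By (4), $E_\infty<E_\star$ exactly when the FT population is narrower than the PT population in every direction that attains $E_\star$. For example, if $\Sigma=\kappa I$ with $\kappa<R$, then
$$E_\infty=\frac{2R}{(3R+\kappa)^2}<\frac1{2(\sqrt R+\sqrt\kappa)^2}=E_\star.$$
The left side is also the exponent that Anonymous (2026, Proposition 3) obtain for an explicitly constructed gate. For these covariances, converged GF cannot improve on it.

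## 4 Limits with early stopping

Theorem 1 leaves open the possibility that the flow passes through a better gate before converging. We now give an example where it does not, and where forgetting along the path is exponentially larger than the best final loss.

**Theorem 2 (Lower bounds for every stopping time).** *For every $\varepsilon>0$ there is $k>1$ with the following property. Let*
$$d=2,\qquad u=(3/5,\,4/5),\qquad \Sigma=\operatorname{diag}(1/k,\,k),\qquad R=1,$$
*and fix any $M\ne0$. For all sufficiently large $\rho$, every flow (2) with $B>0$ and $\lambda\ge0$ satisfies, at every time $T\ge0$,*
$$\mathcal L(w(T))\ge\mathcal L_{\rm MMSE}^{4/9+\varepsilon},\qquad \mathcal L_{\rm ft}(w(T))+\max_{t\le T}\mathcal L_{\rm pt}(w(t))\ge\mathcal L_{\rm MMSE}^{1/4+\varepsilon}.\tag{6}$$

The proof is in Appendix B. The bias, weight decay, initialization, and stopping time may all be chosen with full knowledge of both populations.

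The first feature in this example is reliable, while the second is mostly noise. A closed gate benefits from noise, because a larger score variance lets more inputs pass the threshold. The flow therefore puts weight on the second feature, and must remove that weight before it can adapt. In the coordinates $y=\rho w/B$, it approximately follows the semicircle
$$(y_1-5/3)^2+y_2^2=(5/3)^2,\qquad y_2\ge0.$$
The optimal decision boundary corresponds to the center $(5/3,0)$. The flow travels around this point and arrives near $(10/3,0)$. Weight decay can then shrink the norm, but only to about $5/2$. These two norms are $2$ and $3/2$ times the optimal one, which gives the constants $1/4$ and $4/9$.

## 5 Matching guarantees without pre-training data

A single choice of hyperparameters meets all the preceding bounds.

**Theorem 3 (Adaptation and retention at the limiting rates).** *Fix $u$, $\Sigma\succ0$, $R$, $M\neq0$, and $\varepsilon>0$. There are constants $0<b<\ell$ such that the following holds for all sufficiently large $\rho$. Every flow (2) with $B=b\rho^2$ and $\lambda=e^{-\ell\rho^2}$ satisfies, for some finite $T$,*
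$$\sup_{t\ge T}\mathcal L_{\rm ft}(w(t))\le e^{-(E_\infty-\varepsilon)\rho^2},\qquad \limsup_{t\to\infty}\mathcal L_{\rm pt}(w(t))\le e^{-(E_\infty-\varepsilon)\rho^2},\tag{7}$$
$$\sup_{t\ge0}\mathcal L_{\rm pt}(w(t))\le e^{-(E_\star/4-\varepsilon)\rho^2}.\tag{8}$$
*The PT bounds hold for every centered Gaussian PT population with covariance at most $RI$.*

The proof is in Appendix C. Its main step shows that no covariance, in any fixed dimension, causes a larger detour than the semicircle above. Taking $n=u$ in (4) gives $E_\star\ge1/(8\Lambda)$. The exponents in (3), about $1/(379\Lambda)$ and $1/(185\Lambda)$, therefore improve asymptotically to at least $1/(18\Lambda)$ and $1/(32\Lambda)$.

Combining (5), Proposition 1, and Theorems 2 and 3 gives the sharp constants.

**Corollary 1 (Best universal exponents).** *Call $\alpha$ achievable if, for every model of Section 2, some choice of $B,\lambda,w(0),T$ depending on $\rho$ gives $\mathcal L(w(T))\le\mathcal L_{\rm MMSE}^{\alpha-o(1)}$. The largest achievable $\alpha$ is $4/9$. If $\mathcal L_{\rm pt}(w(T))$ is replaced by its maximum over $[0,T]$, the largest achievable $\alpha$ is $1/4$.*

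On the exponential scale, GF thus needs up to $3/2$ times the separation needed by the MMSE predictor, and up to twice the separation for retention throughout training. These statements concern the population flow (2). They do not cover finite samples or a trained correction or bias. Unlike the guarantee of Anonymous (2026), they are asymptotic and require a nonsingular FT covariance.

## 6 Related Work

The closest work is Anonymous (2026), which builds on the model and gate of Zindari et al. (2026). Its lower bounds concern linear corrections and the MMSE predictor, and its training guarantee gives only sufficient conditions. We bound the training procedure from below and match that bound. From their proof we borrow the view of the gradient as a weighted input average, and the decomposition of an input into its score and an independent residual. Ben-Kish et al. (2026) build gates from density estimates, an approach to which our training lower bounds do not apply.

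Several works compare gradient methods with norm-constrained or regularized solutions. Ali et al. (2019) bound the risk of least-squares GF by $1.69$ times that of ridge regression. Wu et al. (2025) compare the norms of the gradient descent and regularization paths for smooth convex losses. Vardi & Shamir (2021) show that the implicit bias of a ReLU neuron is the Euclidean norm up to a factor of two. Our loss is nonconvex, no finite weight makes it zero, and a constant factor in the norm changes the exponent of forgetting. Lemma 2(a) is a form of proxy convexity (Frei & Gu, 2021). Lemma 5 uses the two growth estimates of the perceptron argument (Novikoff, 1962), although here the upper estimate holds only after averaging over the path.

Yehudai & Shamir (2020) observe curved single-neuron trajectories for Gaussian inputs with nonzero mean. De Lange et al. (2023) document temporary forgetting in continual learning. Theorems 2 and 3 give a model in which temporary forgetting cannot be tuned away and determine its worst-case exponent.

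# Appendix

## A Missing proofs from Section 3

**Gaussian preliminaries.** Throughout, $\rho$ is sufficiently large. The positive constants $c,C$ may change between occurrences, but do not depend on $\rho,B,\lambda,w(0)$, or time. We have $c\le\mathbb E_{\rm ft}[q]\le C\rho^2$, so $L$ and $\mathcal L_{\rm ft}$ have the same exponent.

Let $h(s)=\sigma(s)(1-\sigma(s))^2=e^s/(1+e^s)^3$. Then
$$\tfrac18e^{-\psi(s)}\le h(s)\le e^{-\psi(s)},\qquad \psi(s)=\max\{-s,2s\}=\max_{-1\le\theta\le2}\theta s.\tag{9}$$
For a given $w$, define
$$m=\rho u^\top w-B,\quad V=w^\top\Sigma w,\quad H=\mathbb E_q[h(s)],\quad \bar x=\frac{\mathbb E_q[h(s)x]}H,\quad \bar s=w^\top\bar x-B.$$
For $w\neq0$, the FT score is $s=m+\sqrt Vg$, where $g$ is standard normal under $p_{\rm ft}$. Differentiating $L$ gives
$$\dot w=2H\bar x-\lambda w,\qquad w^\top\dot w=2H(B+\bar s)-\lambda\|w\|^2.\tag{10}$$
The gradient of $L$ is smooth and bounded, so the flow exists for all time. The objective $L+\frac\lambda2\|w\|^2$ is non-increasing. If $\lambda>0$, the trajectory is therefore bounded, and each of its limit points is stationary.

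**Lemma 1 (Quadratically weighted Gaussians).** *Let $x$ be any Gaussian vector, possibly singular, with $\mathbb E[q(x)]>0$. Let $g$ be a standard normal affine function of $x$. After weighting by $q/\mathbb E[q]$, the density of $g$ is $p\phi$, where $\phi$ is the standard normal density and $p$ is a polynomial with $0\le p(\gamma)\le1+\gamma^2$. Moreover, $|\mathbb E_q[g]|\le1$, and for $\gamma\in\mathbb R$ and $0<\eta\le1$,*
$$\mathbb P_q(\gamma\le g\le\gamma+\eta)\ge\eta^3e^{-\gamma^2/2-C(1+|\gamma|)},$$
*with a universal constant $C$.*

*Proof.* Given $g$, the vector $Mx$ has an affine mean and a constant covariance. Hence $p=\mathbb E[q\mid g]/\mathbb E[q]$ is a convex combination of polynomials $(\alpha+\beta g)^2$ with $\alpha^2+\beta^2=1$. It suffices to treat one of them. It is at most $1+g^2$, and the weighted mean of $g$ is $2\alpha\beta\in[-1,1]$. Its integral over an interval with length $\eta$ and midpoint $\gamma_0$ is
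$$\eta(\alpha+\beta\gamma_0)^2+\frac{\eta^3\beta^2}{12}\ge\frac{\eta^3}{12}\big[(\alpha+\beta\gamma_0)^2+\beta^2\big]\ge\frac{\eta^3}{12(2+\gamma_0^2)}.$$
The last step applies Cauchy–Schwarz to $\alpha=(\alpha+\beta\gamma_0)-\beta\gamma_0$. Multiplying by the minimum of $\phi$ on the interval completes the proof. ∎

We record the consequences used below. For $0\le\theta\le2$, we have $(1-\sigma(s))^2\le e^{-\theta s}$ and $\sigma(s)^2\le e^{\theta s}$. Since $\mathbb E[(1+g^2)e^{\alpha g}]=(2+\alpha^2)e^{\alpha^2/2}$,
$$L(w)\le\Phi_\theta(w):=\mathbb E_q[e^{-\theta s}]\le(2+4V)\,e^{-\theta m+\theta^2V/2},\tag{11}$$
$$\mathcal L_{\rm pt}(w)\le C(1+\|w\|^2)\,e^{-\theta B+\theta^2R\|w\|^2/2}.\tag{12}$$
Bound (12) holds for every centered Gaussian PT population with covariance at most $RI$.

For lower bounds, restrict the FT loss to $s\le0$ and the PT loss to $s\ge0$. Lemma 1, applied to $\pm g$ under the relevant population, gives for $w\ne0$
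$$L(w)\ge e^{-\gamma^2/2-C(1+\gamma)}\quad\text{with }\gamma=m_+/\sqrt V,\tag{13}$$
$$\mathcal L_{\rm pt}(w)\ge e^{-\gamma^2/2-C(1+\gamma)}\quad\text{with }\gamma=B/(\sqrt R\,\|w\|).\tag{14}$$
In particular, $L\ge c$ whenever $m\le0$, which is also clear at $w=0$. The symmetry of $p_{\rm pt}$ and $q$ under $x\mapsto-x$ gives, for every $w$,
$$\mathcal L_{\rm pt}(w)\ge\tfrac14\sigma(-B)^2\,\mathbb E_{\rm pt}[q]\ge ce^{-2B}.\tag{15}$$
Finally, suppose $V\ge1$ and $s_0=m+\sqrt V\gamma\ge0$. Restricting to $s\in[s_0,s_0+1]$ and using (9) gives
$$H\ge V^{-3/2}\exp\big(-2s_0-\gamma^2/2-C(1+|\gamma|)\big).\tag{16}$$

**Lemma 2 (The fine-tuning force).** *The following hold with universal constants. Parts (c)–(e) assume $w\ne0$.*

*(a) For every $v$ and $0<\theta\le2$, we have $\theta H\,\bar x^\top(w-v)\le\Phi_\theta(v)-H$.*

*(b) $|\bar s|\le\log(1/H)$.*

*(c) $\big\|\bar x-\rho u-\frac{\bar s-m}V\Sigma w\big\|\le\|\Sigma\|_{\rm op}^{1/2}$.*

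*(d) If $m+\sqrt V\le-1$, then $-C\sqrt V\le\bar s-m\le V+\sqrt V$.*

*(e) If $m\ge1$, then $L\le C(1+V/m)^3H$.*

*Proof.* (a) By (9),
$$e^{-\theta(v^\top x-B)}=e^{-\theta s}e^{\theta(w-v)^\top x}\ge h(s)\big(1+\theta(w-v)^\top x\big).$$
Take $\mathbb E_q$ of both sides.

(b) Jensen's inequality and (9) give $e^{|\bar s|}\le\mathbb E_q[h(s)e^{|s|}]/H\le1/H$.

(c) Write $x=\rho u+\frac{s-m}V\Sigma w+\xi$. Under $p_{\rm ft}$, the residual $\xi$ is a centered Gaussian, independent of $s$, with covariance at most $\Sigma$. For a unit vector $n$, Lemma 1 applied conditionally on $s$ gives
$$\big|\mathbb E[q\,n^\top\xi\mid s]\big|\le\|\Sigma\|_{\rm op}^{1/2}\,\mathbb E[q\mid s].$$
This is trivial if $q$ or $n^\top\xi$ vanishes almost surely given $s$. Multiply by $h(s)$, integrate, and normalize.

(d) The function $h$ increases on $(-\infty,-\log2]$. Hence
$$m-\bar s\le\frac{\mathbb E_q[h(s)(m-s)_+]}{H}\le\frac{h(m)\sqrt V\,\mathbb E_q|g|}{h(m)\,\mathbb P_q(0\le g\le1)}\le C\sqrt V.$$
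Weighting $p_{\rm ft}$ by $e^s$ gives a Gaussian whose score has mean $m+V$ and variance $V$. By Lemma 1, weighting further by $q$ raises this mean by at most $\sqrt V$. The remaining weight $(1+e^s)^{-3}$ decreases in $s$, so it cannot raise the mean.

(e) Since $(1-\sigma)^2\le2h$ for $s\ge0$, we have $L\le2H+\mathbb P_q(s<0)$. The weighted density of $s$ has the form $\tilde p(s)e^{ms/V-s^2/(2V)}$, where $\tilde p\ge0$ has degree at most two. The exponential is at least one on $[0,1]$, so $\int_0^1\tilde p\le CH$. Equivalence of norms on quadratic polynomials gives $\tilde p(s)\le C(1+s^2)\int_0^1\tilde p$. Therefore
$$\mathbb P_q(s<0)\le CH\int_{-\infty}^0(1+s^2)e^{ms/V}ds\le C(1+V/m)^3H.\qquad∎$$

**Lemma 3 (Strong weight decay keeps the gate closed).** *If $\lambda\ge e^{2\rho-B}$, then $\|w(t)\|\le1$ for all $t$. If also $B\ge\rho$, then $L(w(t))\ge c$ for all $t$.*

*Proof.* Let $\|w\|=1$. Using $h(s)\le e^s$, the inequality $\alpha\le e^{\alpha/2}$, and Lemma 1,
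$$w^\top\dot w\le2e^{-B}\,\mathbb E_q\big[e^{3w^\top x/2}\big]-\lambda\le Ce^{3\rho/2-B}-\lambda<0.$$
Thus the unit ball is invariant. If $B\ge\rho$, then $m\le0$ on this ball. ∎

### A.1 Proof of Proposition 1

Let $D=\sqrt{2RE_\star}$ and $K(z)=\frac12(z-u)^\top\Sigma^{-1}(z-u)$. For every unit vector $n$,
$$\min\{n^\top z:K(z)\le E_\star\}=n^\top u-Dr(n).$$
Choose a maximizer $n_\star$ for $E_\star$ with $n_\star^\top u=D(1+r(n_\star))$. Then
$$K(z)\le E_\star\quad\Longrightarrow\quad n_\star^\top z\ge D.\tag{17}$$

For the upper bound, take $w=A\rho n_\star$ and $B=A\rho^2D$. Apply (11) with $\theta=D/(ARr(n_\star))$ and (12) with $\theta=D/(AR)$. Both values are at most two for a large constant $A$. In each case the exponent is $-D^2\rho^2/(2R)=-E_\star\rho^2$.

For the lower bound, the compact convex sets $\{K\le E_\star\}$ and $\{\|z\|\le D\}$ have a common point $z$. Otherwise, a strictly separating unit vector would satisfy $n^\top u-Dr(n)>D$, contrary to (4). On the unit ball around $\rho z$, both densities are at least $e^{-E_\star\rho^2-C\rho}$. The integral of $q$ over any unit ball is at least $c$. Substitution in (1) proves the claim. ∎

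### A.2 Proof of Theorem 1

The second denominator in (4) has the two representations
$$\Gamma(r):=1+r+\tfrac12(1-r)_+^2=\max_{0\le\chi\le1}\Big(\frac{3-\chi^2}2+\chi r\Big)=\min_{0<\theta\le2}\Big(1+\frac1\theta+\frac{\theta r^2}4\Big).\tag{18}$$
The optimizers are $\chi=\min\{r,1\}$ and $\theta=\min\{2,2/r\}$.

Suppose the theorem fails, and put $E=E_\infty+\varepsilon$. Along a sequence $\rho\to\infty$, there are then flows with stationary limit points $w$ such that $\mathcal L(w)\le e^{-E\rho^2}$. Bound (15) gives $B\ge E\rho^2/3$, bound (13) gives $m>0$, and Lemma 3 gives $\lambda<e^{2\rho-B}$.

Set $n=w/\|w\|$, $r=r(n)$, and $\zeta=B/(\rho\|w\|)$. From (14) and $m>0$,
$$\sqrt{2RE}-o(1)\le\zeta<1.\tag{19}$$
In particular, $\|w\|\le CB$ and $1\le V\le CB^2$. Pass to a subsequence on which $n$ and $\zeta$ converge.

We first use stationarity to bound $H$ from above. By (10), $2H(B+\bar s)=\lambda\|w\|^2$. If $B+\bar s\ge1$, this gives $H\le\lambda\|w\|^2/2$. Otherwise, Lemma 2(b) gives $H\le e^{1-B}$. Also $H\le L\le Ce^{-E\rho^2}$. Hence
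$$H\le e^{-(1-o(1))A},\qquad A=\max\{B,E\rho^2\}.$$

For a lower bound, fix $0\le\chi<1$ and take $\gamma=-\min\{\chi\rho\sqrt{2E},\,m/\sqrt V\}$ in (16). Then
$$s_0=\frac B\zeta\big(n^\top u-\zeta-\chi r\sqrt{2RE}\big)_+,\qquad \frac{\gamma^2}2\le\chi^2A.$$
The remaining terms in the logarithm of (16) are $O(\log B+\rho)=o(A)$. Comparing the two bounds on $H$ and using $B\le A$ gives, for the limiting values of $n$ and $\zeta$,
$$1\le\chi^2+\frac2\zeta\big(n^\top u-\zeta-\chi r\sqrt{2RE}\big)_+.$$
The positive part cannot vanish, since $\chi<1$. Rearranging and using (19),
$$n^\top u\ge\sqrt{2RE}\,\Big(\frac{3-\chi^2}2+\chi r\Big).$$
Taking the supremum over $\chi$ gives $n^\top u\ge\sqrt{2RE}\,\Gamma(r)$. Thus $E\le E_\infty$, a contradiction. ∎

## B Missing proofs from Section 4

We prove Theorem 2. We choose $0<\delta\le1/100$ in terms of $\varepsilon$, then take $k$ large, and finally take $\rho$ large. The constants in $C_\delta$ and $O_\delta(\cdot)$ depend only on $\delta$.

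Taking $n=(1,0)$ in (4) gives
$$E_\star\ge\tfrac9{50}\,(1+k^{-1/2})^{-2}.\tag{20}$$
In particular, $E_\star/4>1/50$ for large $k$. Both claims in (6) therefore hold if $L(w(T))>e^{-\rho^2/100}$. By (15), they also hold if $B<\rho^2/100$. In view of Lemma 3, we may assume
$$L(w(T))\le e^{-\rho^2/100},\qquad B\ge\rho^2/100,\qquad\lambda<e^{2\rho-B}.\tag{21}$$
All estimates below are uniform over this range of $B$ and $\lambda$. Put $y=\rho w/B$, so that
$$m=B(u^\top y-1),\qquad V=\frac{B^2}{\rho^2}\Big(\frac{y_1^2}k+ky_2^2\Big),\qquad \|y(0)\|=o(1).$$
We will show that
$$\max_{t\le T}\|y(t)\|\ge\tfrac{10}3-6\delta,\qquad\|y(T)\|\ge\tfrac52-\delta.\tag{22}$$

### B.1 Show that the gate uses the noisy feature

While $\|y\|\le\delta$, we have $m\le-B/2$, and hence $L\ge c$. By (21), the norm $\|y\|$ first reaches $\delta$ at a time $t_0<T$.

Until then, $m+\sqrt V\le-1$. Since $\|\Sigma w\|\le\sqrt{kV}$, parts (c) and (d) of Lemma 2 give, for $w\neq0$,
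$$\bar x=\rho u+\omega\Sigma w+O(\sqrt k)\qquad\text{for some }\omega\in[0,1].$$
The region $w_2\ge|w_1|-2$ contains the unit ball in its interior. At a boundary point, let $\iota\in\{-1,1\}$ be any sign with $\iota w_1=|w_1|$. There $kw_2-|w_1|/k\ge-2k$, so (10) gives
$$\frac d{dt}(w_2-\iota w_1)\ge2H\Big(\frac\rho5-2k-C\sqrt k\Big)+2\lambda>0.$$
The flow therefore stays in this region until $t_0$. At that time $y_2\ge|y_1|-o(1)$ and $\|y\|=\delta$, so $y_2(t_0)\ge\delta/2$.

### B.2 Follow the semicircle

The point $y(t_0)$ lies in the interior of
$$\mathcal A=\{y:y_2\ge\delta/4,\ \|y\|\le4\}.$$
On $\mathcal A$, we have $|m|\le5B$, $1\le V\le16kB^2$, and $m^2/V\le C_\delta\rho^2/k$. Apply (13), then (16) with $s_0=0$, and then Lemma 2(b). Since $\rho^2\le100B$, we obtain
$$L\ge e^{-C_\delta\rho^2/k},\qquad H\ge e^{-C_\delta B/k},\qquad|\bar s|\le C_\delta B/k.\tag{23}$$
For large $k$, the first bound and (21) show that $y(T)\notin\mathcal A$. Let $t_1\in(t_0,T)$ be the first time after $t_0$ at which $y$ reaches the boundary of $\mathcal A$.

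On $[t_0,t_1]$, change time by $d\tau=(2H\rho^2/B)\,dt$. With primes denoting derivatives in $\tau$,
$$y'=\frac{\bar x}\rho-\frac{\lambda B}{2H\rho^2}\,y.$$
The last term is $o(1)$ by (21) and (23). Lemma 2(c) and the definition of $\bar s$ give
$$\frac{\bar x_1}\rho=\frac35+\frac{\bar s-m}B\cdot\frac{y_1}{y_1^2+k^2y_2^2}+o(1),\qquad\frac{y^\top\bar x}\rho=1+\frac{\bar s}B.$$
Consequently,
$$y_1'=\tfrac35+O_\delta(1/k),\qquad y^\top y'=1+O_\delta(1/k).\tag{24}$$
For large $k$ we have $(\|y\|^2)'\ge1$, so this phase lasts at most $16$ units of $\tau$.

Define $\Psi=\|y\|^2-\frac{10}3y_1$. Initially $|\Psi|\le4\delta$, and (24) gives $\Psi'=O_\delta(1/k)$. Thus $|\Psi|\le5\delta$ throughout the phase. This excludes $\|y\|=4$, where $\Psi\ge8/3$. At $t_1$ we must therefore have $y_2=\delta/4$ and $y_2'\le0$. By (24),
$$0\ge y_2y_2'=1-\tfrac35y_1+O_\delta(1/k),$$
so $y_1\ge1$. Finally, $y_1(\frac{10}3-y_1)=y_2^2-\Psi\le6\delta$ gives $y_1(t_1)\ge\frac{10}3-6\delta$. This is the first part of (22).

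### B.3 Limit the effect of weight decay

At $t_1$ we have $m>0$, so $1-L\ge\frac34\mathbb P_q(g\ge0)\ge2c_0$ for a universal $c_0>0$. Also $\lambda\|w(t_1)\|^2=o(1)$. Since the objective is non-increasing,
$$L(w(t))\le1-c_0\qquad\text{for all }t\ge t_1.\tag{25}$$

Suppose that $\|y\|=\frac52-\delta$ at some later time. We show that the norm is strictly increasing at that time. Here $1\le V\le7kB^2$. Put $\gamma_0=\rho/\sqrt k$. Since $\gamma_0\sqrt V\ge B|y_2|$,
$$m-\gamma_0\sqrt V\le B\big(\tfrac35y_1-1\big)\le B\big(\tfrac12-\tfrac35\delta\big).$$
We also have $m+\gamma_0\sqrt V\ge0$. Otherwise, $s\le-\gamma_0/2$ on the event $g\le\gamma_0/2$. By Lemma 1 this event has weighted probability $1-o(1)$, so $L=1-o(1)$, contrary to (25).

Hence some $|\gamma|\le\gamma_0$ satisfies $0\le m+\sqrt V\gamma\le B(\frac12-\frac35\delta)$. For large $k$, (16) gives
$$H\ge\exp\big(-(1-\tfrac65\delta)B-50B/k-o(B)\big)\ge e^{-(1-\delta)B}.$$
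Lemma 2(b) now gives $B+\bar s\ge\delta B$. By (10) and (21),
$$w^\top\dot w\ge2\delta Be^{-(1-\delta)B}-7B^2e^{2\rho-B}>0.$$
The norm of $y$ exceeds $\frac52-\delta$ at $t_1$, so it can never return to this value. This completes (22).

### B.4 Bound forgetting from below

For $\|y\|\ge1$, (14) gives $\mathcal L_{\rm pt}\ge\exp(-\rho^2/(2\|y\|^2)-C\rho)$. Observe that
$$\frac1{2(5/2)^2}=\frac49\cdot\frac9{50},\qquad\frac1{2(10/3)^2}=\frac14\cdot\frac9{50}.$$
For small $\delta$ and large $k$, both inequalities in (6) follow from (22), (20), and Proposition 1. ∎

## C Missing proofs from Section 5

We prove Theorem 3. We first identify the path followed while weight decay is negligible and bound its norm. We then transfer this bound to the actual flow and control all later times. We keep $K$, $D$, and $n_\star$ from Appendix A.1.

### C.1 Identify the limiting force

Fix $b>0$ and let $B=b\rho^2$. For $a\in\mathbb R^d$, write $\hat m=a^\top u-b$ and $\hat V=a^\top\Sigma a$. Let $\theta(a)$ be the point of $[-1,2]$ nearest to $\hat m/\hat V$, with $\theta(0)=-1$. Define
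$$z(a)=u-\theta(a)\Sigma a,\qquad J(a)=\max_{-1\le\theta\le2}\Big(\theta\hat m-\frac{\theta^2}2\hat V\Big).$$
The function $\theta$ is constant near zero, so $\theta$ and $z$ are locally Lipschitz. Since $\theta(a)$ is the unique maximizer, $\nabla J=\theta z$.

The quantity $a^\top z-b=\hat m-\theta\hat V$ is zero when $-1<\theta<2$, nonpositive when $\theta=-1$, and nonnegative when $\theta=2$. Thus $\theta$ is a subgradient of $\psi$ at $a^\top z-b$. It follows that $z(a)$ minimizes the strongly convex function
$$f_a(\xi)=K(\xi)+\psi(a^\top\xi-b),$$
and that its minimum value is $J(a)$. In particular, $K(z(a))\le J(a)$.

**Lemma 4 (Large-separation limit).** *Uniformly for $a$ in compact sets,*
$$-\rho^{-2}\log H(\rho a)\to J(a),\qquad\bar x(\rho a)/\rho\to z(a).$$

*Proof.* Substitute $x=\rho\xi$ in the integral defining $H$. By (9), the integrand lies within factors $\rho^{\pm C}$ of $q(\xi)e^{-\rho^2f_a(\xi)}$. On the ball of radius $\rho^{-2}$ around $z(a)$, we have $f_a\le J(a)+C\rho^{-2}$, and the integral of $q$ is at least $c\rho^{-2d-4}$. Everywhere, strong convexity gives $f_a(\xi)\ge J(a)+c\|\xi-z(a)\|^2$. These bounds prove the first limit. They also show that, outside any fixed ball around $z(a)$, the normalized integrand has exponentially small mass and first moment. This proves the second limit. ∎

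### C.2 Bound the largest detour

**Lemma 5 (Norm of the limiting path).** *Let $0<b\le E_\star$, and let $a(\tau)$ solve $a'=z(a)$ with $a(0)=0$. There is a finite $\tau_2$ such that*
$$J(a(\tau))\le b\quad\text{and}\quad\|a(\tau)\|\le2b/D\qquad\text{for }0\le\tau\le\tau_2.$$
*At $\tau_2$, we have $J=b$, $\theta>0$, and $\frac d{d\tau}J>0$.*

*Proof.* The vector field has linear growth, so the solution is global. With $S(\tau)=\int_0^\tau\theta(a(\omega))\,d\omega$, it satisfies
$$a(\tau)=\int_0^\tau e^{(S(\omega)-S(\tau))\Sigma}u\,d\omega.\tag{26}$$
In particular, $u^\top\Sigma a\ge0$. The sign of $\theta$ is that of $\hat m$, so $\hat m'=1-\theta u^\top\Sigma a\ge1$ whenever $\hat m\le0$. Hence $\hat m$ has a unique zero $\tau_1$, is negative before it, and is positive afterward.

Since $J'=\theta\|z\|^2$, the value of $J$ falls from $b$ to $0$ on $[0,\tau_1]$ and is then non-decreasing. Let $\tau_2\in(\tau_1,\infty]$ be the first time it returns to $b$. Up to this time $K(z)\le J\le E_\star$, so (17) gives
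$$n_\star^\top z\ge D,\qquad\|a(\tau)\|\ge D\tau.\tag{27}$$
We claim that
$$N(\tau):=\|a(\tau)\|^2-2b\tau\le0\qquad\text{for }\tau<\tau_2.\tag{28}$$
Together, (27) and (28) give $\|a\|\le2b/D$ and $\tau_2\le2b/D^2$. They also give $J'(\tau_2)\ge\theta D^2>0$, so the lemma follows from the claim.

To prove (28), note that $N'=2(\hat m-\theta\hat V)$ can be positive only when $\theta=2$. We show that the initial decrease of $N$ pays for this later increase.

*The initial decrease.* Define
$$a_0(\tau)=\int_0^\tau e^{\omega\Sigma}u\,d\omega,\qquad\varphi(\tau)=a_0^\top a_0'=\int_\tau^{2\tau}u^\top e^{\omega\Sigma}u\,d\omega.$$
The power series of $\varphi$ starts with $\tau$ and has nonnegative coefficients. Thus $\varphi$ is increasing and convex, and there is a unique $\tau_0>0$ with $\varphi(\tau_0)=b$. Along $a_0$ we have $a_0'=u+\Sigma a_0$ and $\hat m+\hat V=\varphi-b$. Therefore $\theta=-1$ and $a=a_0$ on $[0,\tau_0]$, and $\tau_0<\tau_1$. Convexity gives $\|a(\tau_0)\|^2=2\int_0^{\tau_0}\varphi\le b\tau_0$. Since $N'\le0$ before $\tau_1$,
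$$N(\tau_1)\le-b\tau_0.$$

*The state at $\tau_1$.* On $[0,\tau_1]$ we have $0\le-S'\le1$. By (26) and a change of variables,
$$b=u^\top a(\tau_1)\ge\int_0^{\tau_1}u^\top e^{(S(\omega)-S(\tau_1))\Sigma}u\,(-S'(\omega))\,d\omega=u^\top a_0(-S(\tau_1)).$$
The function $u^\top a_0$ is strictly increasing, and $u^\top a_0(2\tau_0)\ge\varphi(\tau_0)=b$. Hence $-S(\tau_1)\le2\tau_0$, and so
$$N(\tau_1)\le\tfrac b2S(\tau_1).$$

*The later increase.* Let $\tau_1\le\tau<\tau_2$. If $\theta<2$, then $N'=0$. If $\theta=2$, then $\hat m\ge2\hat V$ and $J=2\hat m-2\hat V\le b$, which imply
$$\hat m\le b,\qquad N'=2\hat m-4\hat V\le b.\tag{29}$$
In both cases $N'\le\frac b2\theta=\frac b2S'$. Therefore $N\le\frac b2S$ on $[\tau_1,\tau_2)$.

Now suppose $N(\tau)>0$ at some $\tau<\tau_2$. Then $\tau>\tau_1$ and $S(\tau)>0$. Since $S\le0$ before $\tau_1$ and $S$ increases afterward, $S(\omega)\le S(\tau)$ for all $\omega\le\tau$. By (26), $a=Pu$ for a symmetric matrix with $0\preceq P\preceq\tau I$. Thus
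$$\|a\|^2\le\tau\,u^\top a=\tau(b+\hat m),\qquad\text{so}\qquad0<N(\tau)\le\tau(\hat m-b).$$
By (29), this excludes $\theta=2$. We conclude that $N'=0$ wherever $N>0$. As $N(0)=0$, this proves (28). ∎

### C.3 Choose the bias and weight decay

By (5), we can fix $b$ with
$$\max\{E_\star/4,\ E_\infty-\varepsilon/2\}<b<E_\infty.$$
We use two comparison vectors, one for the end of training and one for the whole path.

Choose a maximizer $n$ for $E_\infty$ with $n^\top u=\sqrt{2RE_\infty}\,\Gamma(r)$, where $r=r(n)$. Let $\theta_\infty$ attain the minimum in (18), and put $v_\infty=\rho\sqrt{b/(2R)}\,n$. At $v_\infty$, the exponent in (11) is $-b_1\rho^2$, where
$$b_1=\theta_\infty\big(\sqrt{bE_\infty}\,\Gamma(r)-b\big)-\frac{\theta_\infty^2br^2}4>\theta_\infty b\Big(\Gamma(r)-1-\frac{\theta_\infty r^2}4\Big)=b.$$

Next fix a small $\delta\in(0,1)$. By Lemma 5, a point $a_\delta$ slightly beyond $a(\tau_2)$ on the limiting path satisfies
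$$\|a_\delta-a(\tau_2)\|\le\delta,\qquad\theta_\delta:=\theta(a_\delta)>0,\qquad J(a_\delta)>b.$$
Put $v=\rho a_\delta$. Choose $b<\ell<\min\{b_1,J(a_\delta)\}$ and set $\lambda=e^{-\ell\rho^2}$. Then (11) gives
$$\Phi_{\theta_\infty}(v_\infty)=o(\lambda),\qquad\Phi_{\theta_\delta}(v)=o(\lambda).\tag{30}$$
In the rest of the proof, $c$ and $C$ do not depend on $\delta$.

### C.4 Prove adaptation

Change time by $d\tau=2H\,dt$. The rescaled trajectory $\tilde a=w/\rho$ satisfies
$$\tilde a'=\frac{\bar x}\rho-\frac\lambda{2H}\,\tilde a,\qquad\|\tilde a(0)\|\le1/\rho.$$
Take a compact neighborhood of $a([0,\tau_2])$ on which $J\le(b+\ell)/2$. By Lemma 4, this vector field converges uniformly there to the Lipschitz field $z$. Grönwall's inequality shows that $\tilde a$ remains in the neighborhood and converges to $a$ on $[0,\tau_2]$, uniformly in $\tau$ and $w(0)$. For each $\rho$, the function $H$ is bounded away from zero on the neighborhood. Thus $\tau_2$ corresponds to a finite time $T$, and
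$$\max_{t\le T}\|w(t)\|\le(2b/D+o(1))\rho,\qquad\|w(T)-v\|\le2\delta\rho.\tag{31}$$
Applying (11) with $\theta=\theta(a(\tau_2))$ gives $L(w(T))\le e^{-(b-o(1))\rho^2}$. Since $\ell>b$ and the objective is non-increasing,
$$\sup_{t\ge T}L(w(t))\le e^{-(b-o(1))\rho^2}.\tag{32}$$
This proves the first part of (7).

### C.5 Bound forgetting at the end of training

At a limit point $w$, we have $2H\bar x=\lambda w$. Lemma 2(a) and (30) give
$$w^\top(w-v_\infty)\le\frac{2\Phi_{\theta_\infty}(v_\infty)}{\theta_\infty\lambda}=o(1).$$
Hence $\|w\|\le\|v_\infty\|+o(1)$, uniformly over limit points. Since $2R\|v_\infty\|^2=B$, bound (12) with $\theta=2$ gives $\mathcal L_{\rm pt}(w)\le e^{-(b-o(1))\rho^2}$. The trajectory is bounded, so the second part of (7) follows.

### C.6 Bound forgetting throughout training

It remains to show that the norm barely grows after $T$. Put $\Delta=\|w-v\|$. By (10), Lemma 2(a), and (30),
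$$\frac d{dt}\Delta^2\le\frac4{\theta_\delta}\big(\Phi_{\theta_\delta}(v)-H\big)-2\lambda w^\top(w-v)\le-2H+\lambda\big(1+2\Delta(\|v\|-\Delta)\big).\tag{33}$$
The right side is at most $C\lambda\rho^2$. On the interval $W=[T,T+\delta/\lambda]$, we therefore have $\Delta\le C\sqrt\delta\,\rho$ by (31). Substituting this bound into (33) and integrating gives
$$2\int_WH\,dt\le4\delta^2\rho^2+\delta\big(1+C\sqrt\delta\,\rho^2\big).$$
Thus $H\le C\sqrt\delta\,\lambda\rho^2$ at some time $t_1\in W$.

At this time, (13) and (32) imply $m\ge c\rho\sqrt V$. Since $m>0$, we have $b\rho\le\|w\|\le C\rho$, and hence $c\rho^2\le V\le C\rho^2$. It follows that $m\ge1$ and $V/m\le C$. Lemma 2(e) gives $L(w(t_1))\le C\sqrt\delta\,\lambda\rho^2$. The objective is non-increasing, so for every $t\ge t_1$,
$$\|w(t)\|^2\le\|w(t_1)\|^2+\frac2\lambda L(w(t_1))\le\Big(\frac{4b^2}{D^2}+C\sqrt\delta\Big)\rho^2.$$
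The same bound holds on $[0,T]$ by (31), and on $[T,t_1]$ by the bound on $\Delta$.

Finally, apply (12) with $\theta=E_\star/(2b)$, which is less than two because $b>E_\star/4$. Since $D^2=2RE_\star$,
$$\theta b-\frac{\theta^2R}2\cdot\frac{4b^2}{D^2}=\frac{E_\star}4.$$
Therefore
$$\sup_{t\ge0}\mathcal L_{\rm pt}(w(t))\le\exp\Big(-\big(E_\star/4-C\sqrt\delta-o(1)\big)\rho^2\Big).$$
Choosing $\delta$ with $C\sqrt\delta<\varepsilon/2$ proves (8) and completes the proof of Theorem 3. ∎
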